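\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}{\noindent{\bf Proof}\ }
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}
\title{Computing Dominant Z-Eigenvalues of Even Order Hankel Tensors from Random Initial Points}
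\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigenvalues of large Hankel tensors are computed by running a local ascent method from several random
initial points. In this paper, we ask how many points are needed in the worst case.
Fix an even order $m\ge4$ and a number $0<\rho<1$, and scale the tensor so that its dominant Z-eigenvalue is $1$.
We first consider the shifted power method with a fixed shift at least $m-1$, and the curvilinear search
of Chen, Qi and Wang with small step sizes bounded away from zero.
We prove that the least probability, over all $n$ dimensional Hankel tensors, of reaching the value $\rho$
from a uniformly random point is $n^{-\rho^{2/(m-2)}+o(1)}$ as $n\to\infty$.
For general symmetric tensors, this probability can be exponentially small.
Then, for the curvilinear search with step sizes between any two fixed positive bounds,
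we prove the lower bound $n^{-1-o(1)}$.
No assumption on the rank, the coherence or the spectral gap of the Hankel tensor is needed.

\vspace{3mm}
\noindent{\bf Key words:} Carleson measure, curvilinear search, Gaussian concentration, Hankel tensor,
random initial point, shifted power method, Z-eigenvalue.

\vspace{3mm}
\noindent{\bf AMS subject classifications (2020):} 15A18, 15A69, 47B35, 65F15, 90C26.
\end{abstract}

\section{Introduction}

A Hankel tensor of order $m$ and dimension $n$ is described by fewer than $mn$ numbers,
and its product with vectors costs a few fast Fourier transforms \cite{DQW}.
Hence local optimization methods can be applied to very large Hankel tensors.
Responding to a question of Qi \cite{Qi15}, Chen, Qi and Wang \cite{CQW} designed a curvilinear search
algorithm (ACSA) and ran it in dimension one million.
They proved that it converges to some eigenpair.
To obtain the largest Z-eigenvalue of a large tensor, they used ten random initial points,
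and for a Vandermonde tensor of rank two they tabulated how many of these were successful.
Is there a reason for random initial points to succeed on every Hankel tensor? How many of them are needed?

For symmetric matrices, one random point suffices with high probability \cite{KW92}.
For symmetric tensors, the eigenvalue problem is NP-hard \cite{HL13}.
The shifted power method of Kolda and Mayo \cite{KM11} always finds an eigenvalue,
but it may find a good one only from an exponentially small part of the sphere; see Example \ref{ex2}.

Random initial points are understood for tensors with well separated rank one components.
Anandkumar et al.\ \cite{AGHKT} treated orthogonally decomposable tensors and their small perturbations.
There the power method selects the component whose weighted correlation with the initial point is the largest,
and polynomially many restarts suffice.
Sharan and Valiant \cite{SV17} extended this analysis to incoherent components.
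For random tensors, Ge and Ma \cite{GM17} studied the overcomplete model,
while Huang et al.\ \cite{HHYC} and Wu and Zhou \cite{WZ24} studied spiked models.
These results do not apply to an arbitrary Hankel tensor, which is deterministic and whose Vandermonde
components may be almost parallel and cancel each other.
We know of no earlier bound on the success probability that holds for all Hankel tensors and is polynomial in $n$.

In this paper, we find the exact exponent. Let the order $m\ge4$ be even, let $0<\rho<1$, and keep both fixed.
Step sizes are measured relative to the norm of the tensor and stay between fixed positive bounds.
When the steps are short, we show that
\[
n^{\rho^{2/(m-2)}+o(1)}
\]
random initial points are sufficient, and in the worst case necessary, to reach the fraction $\rho$ of the dominant
Z-eigenvalue. For fourth order Hankel tensors, this number is $n^{\rho+o(1)}$.
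For ACSA with any fixed bound on the step size, $n^{1+o(1)}$ points are sufficient for every such $\rho$.

The exponent is the one suggested by the selection rule in the orthogonal case, and our worst case example
follows that rule. The main work is to prove that no Hankel tensor is worse.
We first represent the tensor by Vandermonde vectors with bounded coefficients.
Then we compare the iterates with the differential equation $\dot\y=\HH\y^{m-1}$.
As in the theory of evolution equations with random data \cite{B96}, we split a solution into an evolving noise
and a remainder of bounded length. We show that the noise hardly acts on any fixed vector.
Finally, we use an alternative. If the noise stays small for long enough, a moderate correlation with a dominant
eigenvector leads to success. If it does not, there are many short vectors whose solutions blow up early,
and an early blow-up forces a large eigenvalue.

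The paper is organized as follows. Section 2 gives the estimates on Hankel tensors.
Section 3 describes the methods and states the lower bounds, which are proved in Section 4.
Section 5 shows by examples that the exponent is sharp and that the Hankel structure matters.
Section 6 contains final remarks.

\section{Hankel tensors}

Throughout, $m\ge4$ is even and $p=m-2$. Coordinates are numbered from $0$ to $n-1$, $\|\cdot\|$ is the Euclidean
norm or the induced matrix norm, and $P_\uu(t)=\sum_ku_kt^k$.
For a real symmetric tensor, put $\|\HH\|=\max_{\|\x\|=1}|\HH\x^m|$. By Banach's theorem \cite{Ba38},
the associated multilinear form satisfies
\begin{equation}\label{banach}
|\HH(\uu_1,\ldots,\uu_m)|\le\|\HH\|\,\|\uu_1\|\cdots\|\uu_m\|
\end{equation}
for real vectors. For complex vectors, the same bound holds with a factor $2^{m/2}$.
A Z-eigenpair is a real solution of $\HH\x^{m-1}=\lambda\x$, $\|\x\|=1$.
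A Z-eigenvalue of largest modulus is called dominant, and its modulus is $\|\HH\|$.

\begin{Definition}
The Hankel tensor generated by a real vector $(v_0,\ldots,v_{m(n-1)})$ has the entries $v_{i_1+\cdots+i_m}$.
A symmetric tensor $\HH$ is normalized if $\max_{\|\x\|=1}\HH\x^m=\|\HH\|=1$.
\end{Definition}

Every nonzero symmetric tensor becomes normalized after division by a dominant Z-eigenvalue.
In this section, $\HH$ is a normalized Hankel tensor and $C$ denotes constants depending only on $m$.
Note that $\HH(\uu_1,\ldots,\uu_m)=\sum_kv_kc_k$, where $\sum_kc_kt^k=P_{\uu_1}(t)\cdots P_{\uu_m}(t)$.

Let $J=\lfloor\log_2n\rfloor+1$ and $r_j=(1-2^{-j})^{1/2}$.
Let $\Omega$ consist of two disjoint copies of the union of the circles $|\zeta|=r_j$, $1\le j\le J$.
The measure $\mu$ is uniform on each circle and gives the $j$th circle mass $2^j$.
For a point $\omega=\zeta$ on the $j$th circle of the first copy, put
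\[
\av_\omega=2^{-j/2}(1,\zeta,\ldots,\zeta^{n-1})^\top .
\]
On the second copy, reverse the order of the entries. Then $\|\av_\omega\|\le1$.
We write $\hat\uu(\omega)=\av_\omega^\top\uu$, and $\|\cdot\|_s$ for the norm of $L^s(\mu)$.

The following lemma is a quantitative form of the Vandermonde decomposition \cite{Qi15}.
It is a finite version of classical ideas, namely the duality for Hardy spaces with exponent below one \cite{DRS}
and the dyadic splitting of a truncated Hankel symbol from both ends \cite{R87}.

\begin{Lemma}\label{rep}
There is a function $b$ on $\Omega$ such that $|b|\le C$ and
\begin{equation}\label{vand}
\HH(\uu_1,\ldots,\uu_m)=\int_\Omega b\,\hat\uu_1\cdots\hat\uu_m\,d\mu .
\end{equation}
\end{Lemma}
\pf
For integers $w\ge1$ and $s$, consider the discrete B-spline
\[
B_{w,s}(t)=w^{1-m}t^{sw}(1+t+\cdots+t^{w-1})^m .
\]
Call it interior if its exponents lie in $[0,m(n-1)]$, and let $\Sigma_w$ be the sum of the interior splines of width $w$.
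Then $\Sigma_1=\sum_{k=0}^{m(n-1)}t^k$ and $\Sigma_{2^J}=0$. We have
\[
B_{2w,s}=2^{1-m}\sum_{i=0}^m\binom mi B_{w,2s+i},
\]
and the weights with which a given spline of width $w$ occurs in these identities add up to one.
Hence $\Sigma_w-\Sigma_{2w}$ is a combination, with coefficients in $[0,1]$, of those interior splines of width $w$
which occur in a noninterior spline of width $2w$.
The exponents of such a spline lie within $2mw$ of one end of $[0,m(n-1)]$, so there are at most $4m+2$ of them.
Summing over $w=2^{j-1}$, $1\le j\le J$, we decompose $\Sigma_1$.

Let $B(t)=\sum_kB_kt^k$ be one of these splines, with exponents in $[0,2mw]$.
Since it is interior, $sw=s_1+\cdots+s_m$ with integers $0\le s_i\le n-w$.
Thus, for $|\zeta|=r_j$, the polynomial $w^{m-1}B(t/\zeta)$ is a product of $m$ polynomials of degree less than $n$.
The product of the norms of their coefficient vectors is at most $w^{m/2}r_j^{-2mw}\le2^mw^{m/2}$.
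By (\ref{banach}), the function $\psi(\zeta)=\sum_kv_kB_k\zeta^{-k}$ satisfies $|\psi|\le Cw^{1-m/2}$.
Moreover, $v_kB_k$ is the mean of $\psi(\zeta)\zeta^k$ over the circle.
So the tensor generated by $(v_kB_k)$ has the form (\ref{vand}), with the bounded coefficient
$2^{j(m/2-1)}\psi$ on the $j$th circle of the first copy.
For a spline near the other end, we reverse the coordinates and use the second copy.
Adding these representations proves the lemma.
\ep

Next, we introduce a norm in which a standard Gaussian vector has size only $O(\sqrt{\log n})$.
Let $\LL\subset\Omega$ consist of $2^j$ equally spaced points on the $j$th circle of each copy, for all $j$. Then $|\LL|\le8n$.
For $l\in\LL$, put
\[
\kappa_l(\zeta)=\frac{(1-|l|^2)^{1/2}(1-|\zeta|^2)^{1/2}}{|1-\bar l\zeta|}
\]
on the copy containing $l$, and $\kappa_l=0$ on the other copy. Define
\[
N_l(\y)=\|\kappa_l\hat\y\|_2,\qquad N(\y)=\max_{l\in\LL}N_l(\y).
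\]
We use two classical inequalities for a function $P$ in the Hardy space $H^2$ of the unit disc.
If $M_3(r)^3$ is the mean of $|P|^3$ on $|\zeta|=r$, the Hardy--Littlewood inequality \cite[Chapter 5]{D70} says that
\begin{equation}\label{HL}
\int_0^1(1-r)^{-1/2}M_3(r)^3\,dr\le C\|P\|_{H^2}^3 .
\end{equation}
For a positive measure $\mu'$ on the disc, Carleson's embedding theorem \cite[Chapters II and VI]{G81} says that
\begin{equation}\label{Carl}
\int|P|^2d\mu'\le C\|P\|_{H^2}^2\,\sup_{|a|<1}\int\frac{1-|a|^2}{|1-\bar a\zeta|^2}\,d\mu'(\zeta).
\end{equation}

\begin{Lemma}\label{est}
Let $\varphi=\kappa_l$, or let $\varphi=\hat\uu$ for a unit vector $\uu\in\mathbb C^n$. Then
\begin{equation}\label{Lp}
\|\varphi\|_\infty\le1,\qquad\|\varphi\|_2^2\le2J,\qquad\|\varphi\|_3\le C .
\end{equation}
Moreover, $\|\kappa_l\|_2^2\le J$ and $\sum_l\kappa_l^2\le CJ$. For all real vectors,
\begin{gather}
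N(\y)\le C\|\y\|,\qquad\|\hat\y\|_\infty\le CN(\y),\qquad\|\hat\y\hat\uu\|_2\le CN(\y)\|\uu\|,\label{N}\\
\|\HH\y^{p}\|\le CN(\y)^{p},\label{jac}\\
|\HH(\uu_1,\ldots,\uu_m)|\le C\|\hat\uu_1\hat\uu_2\|_2\,\|\uu_3\|\cdots\|\uu_m\|.\label{pair}
\end{gather}
\end{Lemma}
\pf
On each copy, $|\varphi|=(1-|\zeta|^2)^{1/2}|P(\zeta)|$ with $\|P\|_{H^2}\le1$.
The Cauchy--Schwarz inequality gives $|\varphi|\le1$. By Parseval's identity, each circle contributes at most $1$ to $\|\varphi\|_2^2$.
Each copy contributes $\sum_j2^{-j/2}M_3(r_j)^3$ to $\|\varphi\|_3^3$, which is bounded by (\ref{HL}) since $M_3$ is nondecreasing.
It follows that $\|\varphi\|_4\le C$, and hence $N(\y)\le C\|\y\|$.

Given $|a|<1$, let $j$ be the least index with $|a|\le r_j$, or $j=J$ if there is none.
Then $1-|a|^2\le2^{1-j}$, and $|1-\bar a\zeta|\ge2^{-j-1}$ for $|\zeta|\le r_J$.
The nearest point $l\in\LL$ on the $j$th circle satisfies $|a-l|\le C2^{-j}$.
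So, with $\kappa_a$ defined by the same formula, $\kappa_a\le C\kappa_l$.
Applying (\ref{Carl}) on each copy with $d\mu'=(1-|\zeta|^2)|\hat\y|^2d\mu$, we get the last bound in (\ref{N}).
If $|a|=r_j$, then also $\kappa_l\le C\kappa_a$. Therefore $\sum_l\kappa_l(\zeta)^2\le C\int\kappa_a(\zeta)^2d\mu(a)\le CJ$,
by the symmetry between $a$ and $\zeta$.

Let $\omega$ lie on the $j$th circle and let $l$ be the nearest point of $\LL$ on that circle.
The value at $\omega$ of a polynomial of degree less than $n$ is reproduced from its values on the circle with index $\min(j+1,J)$
by a kernel bounded by $C2^j(1+2^j|\phi|)^{-2}$, where $\phi\in[-\pi,\pi]$ is the angle measured from $\omega$.
Indeed, take the Poisson kernel if $j<J$, and the de la Vall\'ee Poussin kernel if $j=J$.
This bound is at most $C2^j\kappa_l^2$, so the Cauchy--Schwarz inequality gives $|\hat\y(\omega)|\le CN_l(\y)$.

Finally, (\ref{vand}) gives $|\uu^\top(\HH\y^p)\w|\le C\|\hat\y\|_\infty^{m-4}\|\hat\y\hat\uu\|_2\|\hat\y\hat\w\|_2$,
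which proves (\ref{jac}). For (\ref{pair}), estimate $\hat\uu_3\hat\uu_4$ in $L^2$ and the later factors in $L^\infty$.
\ep

By (\ref{vand}) and (\ref{Lp}), the maximum of $|b|$ is comparable with $\|\HH\|$ for every Hankel tensor.
On the $j$th circle, $b$ is a trigonometric polynomial of degree at most $m2^j$.
So fast Fourier transforms give $\|\HH\|$ up to a constant factor in $O(n\log n)$ operations.
This is enough to scale the step sizes below, and the unknown sign is handled by trying both $\HH$ and $-\HH$.

The last lemma of this section says that a vector interacts strongly with only a bounded number of directions.

\begin{Lemma}\label{fin}
Let $\varphi$ be as in Lemma \ref{est} and $\delta>0$. There is a subspace $W\subseteq\R^n$, whose dimension is bounded
in terms of $\delta$ only, such that $\|\varphi\hat\w\|_2\le\delta\|\w\|$ for all real $\w\perp W$.
\end{Lemma}
\pf
Let $\|\w\|=1$ and $s>0$. The set where $|\varphi|\le s$ contributes at most $s\|\varphi\|_3\|\hat\w\|_3^2\le Cs$
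to $\|\varphi\hat\w\|_2^2$. The rest contributes at most $\int_{|\varphi|>s}|\hat\w|^2d\mu$.
This is a positive semidefinite quadratic form in $\w$ with trace at most $\mu\{|\varphi|>s\}\le Cs^{-3}$.
Let $W$ be spanned by its eigenvectors with eigenvalues above $s$.
Then $\dim W\le Cs^{-4}$, and it remains to take $(C+1)s=\delta^2$.
\ep

\section{Curvilinear search from a random point}

For a normalized symmetric tensor, put
\[
F(\x)=\HH\x^{m-1},\qquad f(\x)=\frac{\HH\x^m}{\|\x\|^m}.
\]
On the unit sphere, the gradient of $f$ is $\g(\x)=m(F(\x)-f(\x)\x)$. We write $\g_k=\g(\x_k)$.

\begin{Definition}
Fix $A\ge m-1$ and $\eta\in(0,\frac12]$. A sequence of unit vectors $\x_0,\x_1,\ldots$ is a short-step run if
\begin{equation}\label{short}
\x_{k+1}=\frac{\x_k+\beta_kF(\x_k)}{\|\x_k+\beta_kF(\x_k)\|}
\end{equation}
with $1/A\le\beta_k\le1/(m-1)$. It is a curvilinear run if
\begin{equation}\label{cay}
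\x_{k+1}=\frac{(1-\alpha_k^2\|\g_k\|^2)\x_k+2\alpha_k\g_k}{1+\alpha_k^2\|\g_k\|^2},\qquad
f(\x_{k+1})\ge f(\x_k)+\eta\alpha_k\|\g_k\|^2
\end{equation}
with $1/A\le\alpha_k\le A$. The step sizes may depend on the iterates in any way.
\end{Definition}

The shifted power method with a fixed shift $1/\beta\ge m-1$ gives a short-step run.
The threshold $m-1$ is the convexity threshold of \cite[(4.2)]{KM11}.
The maximizing version of ACSA gives a curvilinear run, for a suitable $A$ independent of $n$,
if its trial step sizes lie between fixed positive bounds.
The reason is that the inequality in (\ref{cay}) holds for all step sizes below a constant depending only on $m$
\cite[Section 4.1]{CQW}.
The trial step $\|\Delta\x_k\|/\|\Delta\g_k\|$ of \cite{CQW} is bounded below because $\g$ is Lipschitz continuous,
and it is cut off above at $\alpha_{\max}$.

The update (\ref{cay}) is a combination of $\x_k$ and $F(\x_k)$ with coefficients of modulus at most $1+2mA$.
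It takes the form (\ref{short}) with
\begin{equation}\label{beta}
\beta_k=\frac{2m\alpha_k}{1-\alpha_k^2\|\g_k\|^2-2m\alpha_kf(\x_k)}
\end{equation}
whenever this denominator is positive. In particular, a curvilinear run with all $\alpha_k\le1/(4m^2)$ is a short-step run.

\begin{Lemma}\label{elem}
For a normalized symmetric tensor, the following assertions hold.
\begin{itemize}
\item[(i)] If $\|\uu\|=1$ and $0\le\beta\le1/(m-1)$, then $f(\uu+\beta F(\uu))\ge f(\uu)$.
Hence $f$ is nondecreasing along both kinds of runs.
\item[(ii)] There is $c_A>0$, depending only on $m$ and $A$, such that every step of either kind with $\|F(\x_k)\|\le c_A$
has the form (\ref{short}) with $1/A\le\beta_k\le4mA$.
\item[(iii)] Along a nonzero solution of
\begin{equation}\label{ode}
\dot\y=F(\y),
\end{equation}
the value $f(\y)$ is nondecreasing and $\frac{d}{dt}\|\y\|^{-p}=-pf(\y)$.
\end{itemize}
\end{Lemma}
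\pf
For (i), we use the convexity argument of \cite{KR02,KM11}.
The function $\|\x\|^2/2+\beta\HH\x^m/m$ is convex on the unit ball by (\ref{banach}), and its gradient at $\uu$ is $\uu+\beta F(\uu)$.
Passing from $\uu$ to the normalized gradient does not decrease its linearization at $\uu$, and hence does not decrease the function.
For (ii), choose $c_A$ so that the denominator in (\ref{beta}) lies in $[\frac12,2]$.
Assertion (iii) follows by differentiation and the Cauchy--Schwarz inequality.
\ep

We write $\h(t)$ for the solution of (\ref{ode}) with initial value $\h$. If it blows up at a finite time $T_\h$, then by (iii)
\begin{equation}\label{q}
q_\h\equiv\frac{1}{pT_\h\|\h\|^p}=\frac1{T_\h}\int_0^{T_\h}f(\h(t))\,dt\le1 .
\end{equation}
For $c>0$, the solution with initial value $c\h$ is $c\,\h(c^pt)$. So $q_{c\h}=q_\h$.

Now we state the lower bounds. The initial point $\x_0$ is uniformly distributed on the unit sphere.

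\begin{Theorem}\label{T1}
Fix an even $m\ge4$, $A\ge m-1$, $\rho\in(0,1)$ and $\epsilon>0$. There are constants $n_0$ and $C_*$ such that the following holds
for every normalized Hankel tensor of order $m$ and dimension $n\ge n_0$. With probability at least
\[
n^{-\rho^{2/(m-2)}-\epsilon},
\]
every short-step run from $\x_0$ satisfies $f(\x_k)\ge\rho$ for all $k\ge C_*(n/\log n)^{m/2-1}$.
\end{Theorem}

\begin{Theorem}\label{T2}
Fix also $\eta\in(0,\frac12]$. Then Theorem \ref{T1} holds for curvilinear runs, with the probability replaced by $n^{-1-\epsilon}$.
\end{Theorem}

The values produced by ACSA converge to a Z-eigenvalue \cite{CQW}.
Thus, if the tensor has no Z-eigenvalue in $[\rho,1)$, a successful run of ACSA finds the dominant one.

\section{Convergence analysis}

In this section, $\HH$ is a normalized Hankel tensor and $n$ is large. Put
\[
\sigma=(2\log n)^{-1/2},\qquad\nu=\sigma\sqrt n,
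\]
where the logarithm is natural, and let $\bxi$ be a centered Gaussian vector with covariance $\sigma^2I$.
Then $\bxi/\|\bxi\|$ is uniform on the sphere, and $\sigma^2J\le\frac34$ for large $n$.
We use the following standard facts. The first two may be found in \cite{L01}.
\begin{itemize}
\item[(G1)] If $\varphi$ is $L$-Lipschitz, then $\mathrm{Var}\,\varphi(\bxi)\le\sigma^2\E\|\nabla\varphi(\bxi)\|^2$, and
$\PP\{\varphi(\bxi)\ge\E\varphi(\bxi)+Ls\}\le n^{-s^2}$ for $s>0$.
\item[(G2)] If $\PP\{\bxi\in S\}\ge\frac12$, then $\PP\{\dist(\bxi,S)\ge s\}\le\frac12n^{-s^2}$ for $s>0$.
\item[(G3)] If $\|\h\|\le3$ and $\PP\{\bxi+\h\in S\}\ge\frac12$, then $\PP\{\bxi\in S\}\ge n^{-\|\h\|^2-o(1)}$.
Indeed, by the Neyman--Pearson lemma, the worst set is a half-space at distance $\|\h\|$ from the origin.
\end{itemize}
We fix a time $T>0$ and a large number $K$, to be chosen in Section 4.3.
Constants may now depend on $m,A,\eta,T,K$ and on other numbers declared to be fixed.
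They never depend on $n$ or $\HH$, and all $o(1)$ terms are uniform in $\HH$ and in the vectors and indices concerned.

\subsection{Basic results on the flow of a Gaussian vector}

By (\ref{jac}), $F$ is $\Lambda$-Lipschitz on the symmetric convex set $\{N\le K\}$, where $\Lambda=CK^p$.
Let $\Pi$ be the Euclidean projection onto this set. The field $V=F\circ\Pi$ is $\Lambda$-Lipschitz on $\R^n$.
It is odd because $m$ is even. Let $\z(t)=\z(t;\bxi)$ solve
\[
\dot\z=V(\z),\qquad\z(0)=\bxi .
\]
For $t\le T$, this is an odd and $e^{\Lambda T}$-Lipschitz function of $\bxi$. It solves (\ref{ode}) up to the exit time
\[
\theta=\theta(\bxi)=\inf\{t\ge0:N(\z(t))\ge K\}.
\]
Since $\E N_l(\bxi)^2\le\sigma^2J\le\frac34$, (G1) and a union bound give $\PP\{\theta=0\}\le1/n$,
provided that $K$ exceeds an absolute constant. Define the deterministic time
\[
\tau=\sup\{t\in[0,T]:\PP\{\theta\le t\}\le1/\log n\}.
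\]
The event $G=\{\theta\ge\tau\}$ has probability at least $1-1/\log n$. By right continuity,
\begin{equation}\label{early}
\PP\{\theta\le\tau\}\ge1/\log n\qquad\text{if }\tau<T .
\end{equation}

The interaction of the noise with another vector is described by
\[
X(\z,\dd)=F(\z+\dd)-F(\z)-F(\dd),\qquad\Gamma(\z,\uu)=\|(\HH\z^p)\uu\|+\|\hat\z\hat\uu\|_3 .
\]
If $N(\z)\le K$, $\|\dd\|\le R$ and $\|\uu\|=1$, then
\begin{equation}\label{X}
|\uu^\top X(\z,\dd)|\le C_R\Gamma(\z,\uu),\qquad\|X(\z,\dd)\|\le C_R\Gamma(\z,\dd).
\end{equation}
Indeed, $\uu^\top X$ is a combination of values of $\HH$ at $i$ copies of $\z$, $m-1-i$ copies of $\dd$, and $\uu$,
where $1\le i\le p$. The term $i=p$ is controlled by the first part of $\Gamma$.
Every other term contains $\dd$ twice, and is at most $C_R\|\hat\z\hat\uu\|_3\|\hat\dd\|_3^2$ by (\ref{vand}) and (\ref{N}).
Exchanging $\uu$ with one copy of $\dd$ gives the second bound. The same expansion and (\ref{jac}) yield
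\begin{equation}\label{X2}
\|X(\z,\dd)\|\le C\|\dd\|^{p}\qquad\text{if }N(\z)\le K\text{ and }\|\dd\|\ge1 .
\end{equation}

\begin{Lemma}\label{noise}
For every deterministic unit vector $\uu$, every $t\in[0,\tau)$ and every $l\in\LL$,
\[
\E\,[1_G\,\Gamma(\z(t),\uu)]=o(1),\qquad\E\sup_{s\le\tau}N_l(\z(s))\le1 .
\]
\end{Lemma}
\pf
First, we show that
\begin{equation}\label{init}
\E\,[1_{\{N(\bxi)\le K\}}\|(\HH\bxi^p)\uu\|^2]\le C\sigma^4J\le C\sigma^2 .
\end{equation}
If $m\ge6$, then (\ref{vand}) and (\ref{N}) give $\|(\HH\bxi^p)\uu\|\le CK^{m-4}\|\hat\bxi^2\hat\uu\|_2$ on this event.
Since $\E|\hat\bxi(\omega)|^4\le C\sigma^4$, (\ref{init}) follows from (\ref{Lp}).
If $m=4$, the formula for the second moment of a Gaussian quadratic form gives
\[
\E\|(\HH\bxi^2)\uu\|^2=\sigma^4(\|\mathbf c\|^2+2\|\HH\uu\|_F^2),\qquad
\mathbf c=\int b\,(\av_\omega^\top\av_\omega)\,\hat\uu\,\av_\omega\,d\mu,
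\]
where $\|\cdot\|_F$ is the Frobenius norm. Parseval's identity gives $\int|\av_\omega^\top\av_\omega|^2d\mu\le2J$.
Since $\|\hat\uu\hat\w\|_2\le C$ for unit vectors $\w$, we get $\|\mathbf c\|^2\le CJ$.
By (\ref{Lp}), applied to $\uu$ and to the conjugates of the vectors $\av_\omega$,
\[
\|\HH\uu\|_F^2\le C\iint\bigl(|\hat\uu(\omega)|^2+|\hat\uu(\omega')|^2\bigr)\,|\av_\omega^\top\overline{\av_{\omega'}}|^3\,d\mu\,d\mu\le CJ .
\]
This proves (\ref{init}).

Next, put $\rr(t)=\z(t)-\bxi$ and $\psi(t)=\sigma^{-1}\max_{\|\uu\|=1}(\E|\uu^\top\rr(t)|^2)^{1/2}$.
Then $\E|\hat\rr(\omega)|^2\le\sigma^2\psi^2$. On $\{\theta>t\}$, both $N(\bxi)$ and $N(\z(t))$ are at most $K$.
Factoring $\hat\rr$ out of $\hat\z^p-\hat\bxi^p$ and using (\ref{N}), we obtain
$\|(\HH\z^p-\HH\bxi^p)\uu\|\le C\|\hat\rr\hat\uu\|_2$ there. Since $\E\|\hat\rr\hat\uu\|_2^2\le2J\sigma^2\psi^2$,
\begin{equation}\label{boot}
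\E\,[1_{\{\theta>t\}}\|(\HH\z(t)^p)\uu\|^2]\le C(\sigma^2+\psi(t)^2).
\end{equation}
The function $\bxi\mapsto\uu^\top V(\z(t;\bxi))$ is odd, so its mean is zero.
On the open set $\{\theta>t\}$, its gradient has norm at most $C\|(\HH\z(t)^p)\uu\|$.
On the complement, whose probability is at most $2\sigma^2$, the gradient is bounded almost everywhere. Hence (G1) yields
\[
\E|\uu^\top\dot\z(t)|^2\le C\sigma^2(\sigma^2+\psi(t)^2).
\]
Thus $\psi(t)\le C\int_0^t(\sigma+\psi(s))\,ds$, and Gronwall's inequality gives $\psi\le C\sigma$.

Now (\ref{boot}) controls the first part of $\Gamma$.
Since $\hat\z(\omega)$ is an odd Lipschitz function of $\bxi$, (G1) gives $\E|\hat\z(\omega)|^3\le C\sigma^3$.
So $\E\|\hat\z\hat\uu\|_3\le C\sigma$. Finally, $\E|\uu^\top\dot\z|^2\le C\sigma^4$ for all unit $\uu$, and therefore
\[
\E\sup_{s\le\tau}N_l(\z(s))\le\E N_l(\bxi)+\int_0^\tau\E N_l(\dot\z)\,ds\le\sqrt{3/4}+C\sigma^2\sqrt J\le1 .
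\]
\ep

\begin{Lemma}\label{track}
Fix $R$. Let $\h$ be deterministic and $\|\h(t)\|\le R$ on $[0,s]$, where $s\le\tau$.
With probability $1-o(1)$, the event $G$ occurs, the solution $\y(t)$ of (\ref{ode}) from $\bxi+\h$ exists on $[0,s]$, and
\[
\sup_{t\le s}\|\y(t)-\z(t)-\h(t)\|=o(1).
\]
\end{Lemma}
\pf
On $G$, the curve $\z+\h$ solves (\ref{ode}) up to the defect $X(\z,\h)$.
By (\ref{X}), Lemma \ref{noise} and Markov's inequality, $\int_0^s\|X(\z,\h)\|\,dt=o(1)$ with probability $1-o(1)$.
The unit neighborhood of this curve lies in $\{N\le K+C(R+1)\}$, where $F$ is Lipschitz by (\ref{jac}).
Gronwall's inequality finishes the proof.
\ep

Conversely, an exit which is not too unlikely is caused by a short deterministic vector. Define
\[
E_l=\{0<\theta\le\tau,\ N_l(\z(\theta))=K\}.
\]

\begin{Lemma}\label{exit}
Suppose that $\PP(E_l)=n^{-I}$ with $0<I\le2$. Then there are a vector $\h$ with $\|\h\|^2\le I$ and a time $s\le\tau$ such that
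$\|\h(t)\|\le R_0\equiv2e^{\Lambda T}+1$ on $[0,s]$ and $N_l(\h(s))\ge K-5$.
\end{Lemma}
\pf
Take a small $\delta>0$ and a large integer $M$.
Applying Lemma \ref{fin} to $\kappa_l$, and then repeatedly to orthonormal bases, we get subspaces
$W_0\subseteq\cdots\subseteq W_{2M}$ of dimensions bounded in terms of $\delta$ and $M$, such that
$N_l(\w)\le\delta\|\w\|$ for $\w\perp W_0$ and
\begin{equation}\label{shell}
\|\hat\uu\hat\w\|_2\le\delta\|\uu\|\|\w\|\qquad\text{for }\uu\in W_k,\ \w\perp W_{k+1}.
\end{equation}
Let $\Pi_k$ be the orthogonal projection onto $W_k$, and let $\{\uu_i\}$ be an orthonormal basis of $W_{2M}$.
By Lemma \ref{noise}, the set $S$ of those $\bxi\in G$ for which
\[
\sup_{t\le\tau}N_l(\z(t))\le4\qquad\text{and}\qquad\sum_i\int_0^\tau\Gamma(\z(t),\uu_i)\,dt\le\delta
\]
has probability at least $\frac34-o(1)$. By (G2), there are points $\bxi\in S$ and $\bxi'\in E_l$ with $\|\bxi'-\bxi\|^2\le I$.
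Put $s=\theta(\bxi')$ and $\dd(t)=\z(t;\bxi')-\z(t;\bxi)$. On $[0,s]$ both curves solve (\ref{ode}), so
\[
\dot\dd=F(\dd)+X(\z,\dd),\qquad\|\dd\|\le R_0-1,\qquad N_l(\dd(s))\ge K-4 .
\]
Below, the implied constants do not depend on $\delta$ or $M$.

The $M$ vectors $(\Pi_{k+1}-\Pi_{k-1})\dd$ with $k$ odd are orthogonal.
So for some odd $k$, this vector, which we call $\e(t)$, satisfies $\int_0^s\|\e\|\,dt\le TR_0M^{-1/2}$.
Write $\dd=\uu+\e+\w$ with $\uu\in W_{k-1}$ and $\w\perp W_{k+1}$. By (\ref{pair}) and (\ref{shell}), each of the vectors
\[
F(\uu+\w)-F(\uu)-F(\w),\qquad\Pi_kF(\w),\qquad F(\uu)-\Pi_kF(\uu)
\]
has norm $O(\delta)$. Hence $\Pi_kF(\dd)=F(\Pi_k\dd)+O(\delta+\|\e\|)$.
Moreover, $\int_0^s\|\Pi_kX(\z,\dd)\|\,dt=O(\delta)$ by (\ref{X}) and the choice of $S$.
Thus $\Pi_k\dd$ solves (\ref{ode}) up to a defect whose norm has integral $O(\delta+M^{-1/2})$.

Let $\h=\Pi_k\dd(0)$. If $\delta$ and $1/M$ are small enough, Gronwall's inequality shows that $\h(t)$ stays within
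$O(\delta+M^{-1/2})$ of $\Pi_k\dd(t)$ on $[0,s]$.
Since $N_l(\Pi_k\dd(s))\ge K-4-\delta R_0$, the lemma follows.
\ep

\subsection{Further results on the iterates}

We now show that a short vector which blows up before the time $\tau$ decides the outcome of the run.

\begin{Lemma}\label{plant}
Fix $0<\rho<q\le1$ and $\epsilon_1>0$. Let $\h$ be deterministic, with $\|\h\|\le3$, $T_\h\le\tau-\epsilon_1$ and $q_\h\ge q$.
Then, with probability $1-o(1)$, every short-step run from $(\bxi+\h)/\|\bxi+\h\|$ reaches $f\ge\rho$ within $O(\nu^p)$ steps.
If $q=1$, the same is true of every curvilinear run.
\end{Lemma}
\pf
Take a large constant $R$, and let $s<T_\h$ be the first time at which $\|\h(s)\|=R$. By Lemma \ref{elem}(iii),
\[
f(\h(s))\ge\frac{\|\h\|^{-p}-R^{-p}}{ps}\ge q\bigl(1-(3/R)^p\bigr)\ge q-3/R .
\]
We work on the event of Lemma \ref{track}, and assume also that $\nu/2\le\|\bxi\|\le2\nu$. This has probability $1-o(1)$.
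Since $\|V(\z)\|\le\Lambda\|\z\|$, we have $c_0\nu\le\|\z(t)\|\le\nu/c_0$ on $[0,\tau]$, where $c_0=e^{-\Lambda T}/2$.

Consider a run of either kind. Starting from $\y_0=\bxi+\h$ and $t_0=0$, we define
\begin{gather*}
\dd_k=\y_k-\z(t_k),\qquad\Delta_k=\beta_k\|\y_k\|^{-p},\qquad\gamma_k=\Delta_k\|\dd_k\|^p,\\
\y_{k+1}=\y_k+\Delta_kF(\y_k),\qquad t_{k+1}=t_k+\Delta_k,
\end{gather*}
as long as $t_k\le\tau$ and $\|\dd_k\|\le c_1\nu$. Here $c_1\le c_0/4$ is a small constant independent of $R$.
To justify this, suppose that $\x_k=\y_k/\|\y_k\|$. Then $\|\y_k\|\asymp\nu$ and $N(\x_k)\le Cc_1+o(1)$.
For small $c_1$, (\ref{jac}) gives $\|F(\x_k)\|\le c_A$. So Lemma \ref{elem}(ii) supplies $\beta_k$, and $\x_{k+1}=\y_{k+1}/\|\y_{k+1}\|$.
Also $\Delta_k\asymp\nu^{-p}$, and $\gamma_k\le1/(m-1)$ if $c_1$ is small enough.

\smallskip
{\it Step 1: $\dd_k$ grows to length about $R$.}
The points $\y_k$ form an Euler approximation of $\y(t)$.
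On $[0,s]$, we have $\|\dot\y\|=O(\nu)$, and $F$ has a bounded Lipschitz constant on the unit neighborhood of the trajectory.
The usual error bound gives $\|\y_k-\y(t_k)\|=O(\nu^{1-p})=o(1)$ for $t_k\le s$.
Let $k_1$ be the last index with $t_{k_1}\le s$. Then $\dd_{k_1}=\h(s)+o(1)$, so
\[
\|\dd_{k_1}\|\ge R/2,\qquad f(\dd_{k_1})\ge q-4/R .
\]
In the rest of the proof, constants do not depend on $R$.

\smallskip
{\it Step 2: $\dd_k$ grows to length $c_1\nu$.}
Suppose that $R/2\le\|\dd_k\|\le c_1\nu$, $f(\dd_k)\ge q/2$ and $t_k\le\tau-\epsilon_1/2$.
We have $\z(t_{k+1})=\z(t_k)+\Delta_kF(\z(t_k))+O(\Delta_k^2\nu)$ and $\Delta_k\nu=o(1)$.
With $\uu_k=\dd_k/\|\dd_k\|$, the estimate (\ref{X2}) gives
\[
\frac{\dd_{k+1}}{\|\dd_k\|}=\uu_k+\gamma_kF(\uu_k)+O\Bigl(\frac{\gamma_k}{\|\dd_k\|}\Bigr).
\]
For large $R$, Lemma \ref{elem}(i) and the scalar product with $\uu_k$ yield
\[
f(\dd_{k+1})\ge f(\dd_k)-\frac{C\gamma_k}{\|\dd_k\|},\qquad
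\Bigl(1+\frac{q\gamma_k}4\Bigr)\|\dd_k\|\le\|\dd_{k+1}\|\le2\|\dd_k\| .
\]
Consequently,
\[
\Delta_k\le\frac{\gamma_k}{\|\dd_k\|}\le\frac8q\Bigl(\frac1{\|\dd_k\|}-\frac1{\|\dd_{k+1}\|}\Bigr).
\]
From $k_1$ on, these terms add up to at most $16/(qR)$.
By induction, for large $R$ the bounds $f(\dd_k)\ge q-C/R\ge q/2$ and $t_k\le\tau-\epsilon_1/2$ persist
up to and including the first index $k_2$ with $\|\dd_{k_2}\|>c_1\nu$.
Since $\Delta_k\asymp\nu^{-p}$, this index exists and $k_2=O(\nu^p)$. Also $\|\dd_{k_2}\|\le2c_1\nu$.

\smallskip
{\it Step 3: the noise is removed.}
Let $\e=\z(t_{k_2})/\|\z(t_{k_2})\|$. Then $N(\e)=o(1)$.
By (\ref{N}) and (\ref{pair}), the value of $\HH$ at bounded vectors is $o(1)$ whenever one of them is $\e$.
For $k\ge k_2$, write $\x_k=a_k\e+\w_k$ with $\w_k\perp\e$. Then
\[
f(\x_k)=\HH\w_k^m+o(1),\qquad F(\x_k)=F(\w_k)+o(1),\qquad\e^\top F(\w_k)=o(1).
\]
The vector $\w_{k_2}$ is the projection onto $\e^\perp$ of $\dd_{k_2}/\|\y_{k_2}\|$, whose length is bounded above and below.
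This projection changes the value of the form by $o(1)$ and does not increase the length.
Hence $f(\w_{k_2})\ge q-C/R$, and $f(\x_{k_2})\ge2c_2$ for a constant $c_2>0$.
Since $f(\x_k)$ is nondecreasing, $\|\w_k\|^m\ge\HH\w_k^m\ge c_2$ for all $k\ge k_2$.

In a short-step run, $(a_{k+1},\w_{k+1})$ is a positive multiple of
\[
\bigl(a_k+o(1),\ \w_k+\beta_kF(\w_k)+o(1)\bigr).
\]
Lemma \ref{elem}(i) gives $f(\w_{k+1})\ge f(\w_k)-o(1)$.
Moreover, $\|\w_k+\beta_kF(\w_k)\|\ge(1+c_2/A)\|\w_k\|$, so $|a_k|/\|\w_k\|$ decreases geometrically up to an error $o(1)$.
If $q-C/R>\rho$, then after a bounded number of steps $f(\x_k)=\|\w_k\|^mf(\w_k)+o(1)\ge\rho$.

Finally, consider a curvilinear run with $q=1$. Put $\uu=\w_{k_2}/\|\w_{k_2}\|$.
Then $\|F(\uu)-\uu\|^2\le2-2f(\uu)\le C/R$.
The plane $W$ spanned by $\e$ and $\uu$ contains $\x_{k_2}$, and for unit vectors $\x$,
\[
F(\x)=(\uu^\top\x)^{m-1}\uu+O(\dist(\x,W)+R^{-1/2}).
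\]
Since $\x_{k+1}$ is a bounded combination of $\x_k$ and $F(\x_k)$, for any integer $M\ge1$ we get
$\dist(\x_k,W)\le\delta\equiv C^MR^{-1/2}$ when $k_2\le k\le k_2+M$.
By the inequality in (\ref{cay}), one of these iterates has $\|\g_k\|^2\le A/(\eta M)$. For it, with $\lambda=\uu^\top\x_k$,
\[
2c_2\le f(\x_k)=\lambda^m+O(\delta),\qquad\|\g_k\|^2=m^2\lambda^{2m-2}(1-\lambda^2)+O(\delta).
\]
For small $\delta$, it follows that $1-f(\x_k)=O(1/M+\delta)$. Choosing first $M$ and then $R$ large, we get $f(\x_k)\ge\rho$.
\ep

\subsection{The probability of success}

\noindent{\bf Proof of Theorems \ref{T1} and \ref{T2}}\
We may assume that $\epsilon<1$. For Theorem \ref{T1}, put $\chi=\rho^{2/p}$ and choose $\rho<q<\bar q<1$.
For Theorem \ref{T2}, put $\chi=1$ and choose $1<q<\bar q$. In both cases, we require $\bar q^{2/p}<\chi+\epsilon/2$.
Let $T=1/(p\bar q)$, and take $0<\delta\le\epsilon/5$ with $\bar q(1+\delta)^{-1-p/2}\ge q$.
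The constant $K$ will be large in terms of $m$, $T$ and $\delta$.

\smallskip
{\it Case 1: $\tau=T$.}
Let $\uu_*$ be a unit vector with $F(\uu_*)=\uu_*$, and put $\h=(\chi+\epsilon/2)^{1/2}\uu_*$.
Then $q_\h=1$, and $T-T_\h$ is a positive constant.
By Lemma \ref{plant}, with its parameter $q$ equal to $1$, all runs of both kinds from the direction of $\bxi+\h$ succeed
with probability $1-o(1)$.
By (G3), all runs from $\bxi/\|\bxi\|$ succeed with probability at least $n^{-\chi-\epsilon/2-o(1)}$, as required.

\smallskip
{\it Case 2: $\tau<T$.}
Write $\PP(E_l)=n^{-I_l}$. Here $I_l>0$, because $\PP\{\theta=0\}>0$.
Let $\LL'=\{l:I_l\le1+\delta\}$. By (\ref{early}),
\begin{equation}\label{sum}
\sum_{l\in\LL'}n^{-I_l}\ge\frac1{\log n}-\frac1n-8n^{-\delta}\ge\frac1{2\log n}.
\end{equation}
For $l\in\LL'$, let $\h_l$ and $s_l$ be given by Lemma \ref{exit}.
We have $\|\h_l\|\le2$, and $\|\h_l(s_l)\|\ge K'$, where $K'$ is $K-5$ divided by the absolute constant in (\ref{N}).
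For $K'\ge4$, Lemma \ref{elem}(iii) gives $p\int_0^{s_l}f(\h_l(t))\,dt\ge2^{-p-1}$. Therefore
\[
\tau\ge s_l\ge\frac{2^{-p-1}}p,\qquad f(\h_l(s_l))\ge\frac{2^{-p-1}}{pT}.
\]
Using Lemma \ref{elem}(iii) again, we see that $\h_l(t)$ blows up, and that for large $K$
\[
T_{\h_l}\le s_l+2^{p+1}T(K')^{-p}\le(1+\delta)\tau,\qquad q_{\h_l}\ge\bar q(1+\delta)^{-1-p/2}\ge q .
\]
For Theorem \ref{T2}, we have $q>1$, which contradicts (\ref{q}). So Case 2 does not occur, and that theorem is proved.

For Theorem \ref{T1}, put $\h_l'=(1+\delta)\h_l$. Then $\|\h_l'\|\le3$, $q_{\h_l'}\ge q$ and $T_{\h_l'}\le\tau/(1+\delta)$.
Since $\tau$ is bounded below, Lemma \ref{plant} applies to all these vectors with a common $\epsilon_1$.
We will show that the resulting sets of successful points overlap very little.

Up to the time $s_l(1+\delta)^{-p}$, we have $\|\h_l'(t)\|\le2R_0$.
At that time, $N_l(\h_l'(t))\ge(1+\delta)(K-5)\ge K+8$ if $K$ is large.
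The speed of this curve is bounded. So we may round the time down to a point $s_l'$ of a fixed finite grid in $[0,T]$,
and keep $N_l(\h_l'(s_l'))\ge K+7$.
Let $S_l$ be the set of points $\bxi+\h_l'$ such that $\bxi$ belongs to the event of Lemma \ref{plant} and to the event of
Lemma \ref{track} on $[0,s_l']$, and satisfies $\sup_{t\le\tau}N_l(\z(t))\le4$.
These conditions hold with probability at least $\frac34-o(1)$. By (G3),
\begin{equation}\label{Sl}
\PP\{\bxi\in S_l\}\ge n^{-(1+\delta)^2I_l-o(1)}\ge n^{-I_l-4\delta}.
\end{equation}

If $\y(t)$ is the solution of (\ref{ode}) from a point of $S_l$, then $N_l(\y(s_l'))\ge K+1$ and
\[
\y(s_l')=\z+\dd\qquad\text{with }N(\z)\le K,\quad\|\dd\|\le2R_0+1 .
\]
If the same point lies in $S_i$ and $s_i'=s_l'$, it follows that $N_i(\dd)\ge1$.
By Lemma \ref{est}, $\sum_iN_i(\dd)^2\le CJ^2\|\dd\|^2$.
As the grid is finite, each point lies in $O(\log^2n)$ of the sets $S_l$. By (\ref{sum}) and (\ref{Sl}),
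\[
\PP\Bigl\{\bxi\in\bigcup_{l\in\LL'}S_l\Bigr\}\ge\frac{n^{-4\delta}}{C\log^3n}\ge n^{-\epsilon}.
\]
All short-step runs from the direction of a point in this union succeed.
In both cases, the number of steps is $O(\nu^p)=O((n/\log n)^{m/2-1})$.
\ep

\section{Examples}

First, we show that the exponent in Theorem \ref{T1} cannot be improved.
We use an anti-circulant tensor, which is diagonalized by the Fourier matrix \cite{DQW}.

\begin{Example}\label{ex1}
Let $0<\rho'<1$, $M=\lfloor(n-1)/2\rfloor$, $b_1=1$ and $b_2=\cdots=b_M=\rho'$. Consider the generating vector
\[
v_k=(2/n)^{m/2}\sum_{j=1}^Mb_j\cos(2\pi jk/n),\qquad0\le k\le m(n-1).
\]
Put $w_j=(2/n)^{1/2}P_\x(e^{2\pi\mathrm ij/n})$. The real and imaginary parts of the $w_j$ are the coordinates of $\x$
along $2M$ orthonormal vectors, and $\HH\x^m=\sum_jb_j\,\mathrm{Re}\,w_j^m$. So $\HH$ is normalized.
\end{Example}

\begin{Theorem}\label{T3}
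Fix an even $m\ge4$, $\rho\in(0,1)$ and $\epsilon>0$. If $\rho'<\rho$ is close enough to $\rho$ and $n$ is large,
then for the tensor of Example \ref{ex1}, outside an event of probability at most $n^{-\rho^{2/(m-2)}+\epsilon}$,
every short-step run from $\x_0$ satisfies $f(\x_k)\le\rho'$ for all $k$.
\end{Theorem}
\pf
Up to a common positive factor, a step replaces each $w_j$ by $w_j+\beta b_j\bar w_j^{m-1}$.
Let $\phi_j=\mathrm{Re}\,w_j^m/|w_j|^m$. By Lemma \ref{elem}(i) for the binary form $\mathrm{Re}\,w^m$, the number $\phi_j$ never decreases.
Suppose that, for some $j\ge2$ with $w_j\ne0$,
\begin{equation}\label{trap}
|w_1|^p\le\rho'\phi_j|w_j|^p .
\end{equation}
Apart from the common factor, the step multiplies $|w_1|$ by at most $1+\beta|w_1|^p$,
and $|w_j|$ by at least $1+\beta\rho'\phi_j|w_j|^p$. Thus (\ref{trap}) persists.
On the unit sphere, it implies $b_i|w_i|^p\le\rho'$ for all $i$, and so $f\le\rho'\sum_i|w_i|^2\le\rho'$.

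Since (\ref{trap}) is homogeneous, we may test it on a standard Gaussian vector.
Then the $w_j$ are independent and rotation invariant, with $\PP\{|w_j|^2\ge2t\log n\}=n^{-t}$.
Fix a small $\delta>0$. With probability at least $1-\exp(-cn^\delta)$, some $j\ge2$ satisfies
$|w_j|^2\ge2(1-\delta)\log n$ and $\phi_j\ge1-\delta$.
Then (\ref{trap}) holds unless $|w_1|^2\ge2t\log n$, where $t=(\rho')^{2/p}(1-\delta)^{1+2/p}$.
It remains to choose $\rho'$ and $\delta$ so that $t>\rho^{2/p}-\epsilon$.
\ep

Theorems \ref{T1} and \ref{T3} determine the number of restarts for short-step runs.
With $n^{\rho^{2/p}+2\epsilon}$ independent initial points, the value $\rho$ is reached on any given normalized Hankel tensor
with probability at least $1-\exp(-n^\epsilon)$.
With $n^{\rho^{2/p}-2\epsilon}$ points, it is missed on Example \ref{ex1} with probability at least $1-n^{-\epsilon}$.
Moreover, when $A$ is large, ACSA with a small constant step size gives runs of both kinds.
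So the exponent $1$ in Theorem \ref{T2} cannot be replaced by a smaller number valid for all $\rho$ and $A$.

Next, we show that no polynomial bound holds without the Hankel structure.

\begin{Example}\label{ex2}
Write $\x=(s,\x')\in\R\times\R^{n-1}$, and consider the normalized symmetric tensor with the form $s^m+\rho'\|\x'\|^m$,
where $0<\rho'<1$ is fixed.
Up to a common factor, a short step multiplies $s$ by $1+\beta s^p$ and $\x'$ by $1+\beta\rho'\|\x'\|^p$.
Hence the inequality $s^p\le\rho'\|\x'\|^p$ persists, and it implies $f\le\rho'$.
It fails only on two spherical caps of a fixed angular radius less than $\pi/2$, whose measure is exponentially small in $n$.
\end{Example}

\section{Conclusion}

For Hankel tensors of fixed even order $m\ge4$, a short-step run from a random point reaches a fixed fraction $\rho<1$
of the dominant Z-eigenvalue with worst case probability $n^{-\rho^{2/(m-2)}+o(1)}$.
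For the curvilinear search with step sizes between any fixed positive bounds, the probability is at least $n^{-1-o(1)}$.
So the Hankel structure, which makes each iteration cheap, also makes polynomially many restarts sufficient.

These results are asymptotic, and our proof gives a very large threshold $n_0$.
They concern step sizes which are bounded relative to the norm of the tensor, and runs which are not stopped early.
Hence they do not predict the particular frequencies observed in \cite{CQW}.
We have not treated odd orders, H-eigenvalues, or the nondominant end of the spectrum,
and we have not determined the exact exponent for long steps at a given $\rho$.

\end{document}
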